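# Scaled Proximal Steps in Sublogarithmically Many Proximal Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Yuan compute the proximal map of a convex regularizer in a zero-memory quasi-Newton metric to accuracy $\epsilon$ with $O(\log^2(1/\epsilon))$ diagonal-metric proximal evaluations. Cutting-plane methods can remove one logarithm. We show that the remaining logarithm is needed only at exceptional inputs. For every convex regularizer, every metric and almost every input, a certified randomized search uses at most
$$
(2+o(1))\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}
$$
evaluations in expectation. For Gaussian-perturbed inputs the bound is uniform over regularizers, and the constant $2$ is optimal. For semialgebraic regularizers, a second variant uses $O(\log\kappa+\log\log(1/\epsilon))$ expected evaluations at every input, where $\kappa$ measures the conditioning of the metric. Both terms are necessary in the corresponding work bound. Neither variant uses generalized Jacobians.

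**AMS classification:** 90C25, 90C53, 65H10, 65Y20

## 1. Introduction

Let $f$ be smooth and convex, and let $h$ belong to the class $\Gamma_0(\mathbb R^d)$ of proper closed convex functions. Each iteration of a variable-metric proximal gradient method for $\min(f+h)$ has to evaluate
$$
z^*=\operatorname{prox}^B_{\eta h}(x)=\arg\min_z\Psi(z),\qquad \Psi(z)=\tfrac12\|z-x\|_B^2+\eta h(z),\tag{1}
$$
where $B\succ0$, $\eta>0$ and $\|z\|_B^2=z^\top Bz$. Often the only available access to $h$ is $\operatorname{prox}^{D^{-2}}_{\eta h}$ for a diagonal $D\succ0$. We refer to one evaluation of this map as a *call*, and ask how many calls are needed to find $z$ with $\|z-z^*\|_B\le\epsilon$. Write $\ell=\log(1/\epsilon)$.

Becker and Fadili [2] and Becker, Fadili and Ochs [3] reduced (1) to a small nonlinear system when $B-D^{-2}$ has low rank. Li and Yuan [10] treated the Broyden-type metrics $B^{-1}=XX^\top$ with $X=D+uv^\top$. Their Decomposed Bilevel Search (DBS) uses $O(\ell^2)$ calls, or $O(\ell)$ calls under a diameter-reduction hypothesis [10, Lemma 3.4 and Proposition 3.5].

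Once the small system is written as a contraction, the ellipsoid analysis of Huang, Khachiyan and Sikorski [9] gives $O(\ell)$ without that hypothesis. This order is optimal for deterministic methods in the worst case, already for scalar contractions [16]. We therefore take $O(\ell)$ as the bound to improve.

Faster rates are known under further assumptions. Semismooth Newton solvers for such subproblems [3, 19, 20] use generalized Jacobians. For semialgebraic $h$ they have order greater than one in an instance-dependent neighborhood of the solution [3, Proposition 3.7], by the semismoothness theorem of Bolte, Daniilidis and Lewis [6]. Potra, Qi and Sun [14] proved local superlinear convergence of secant methods for scalar and certain composite semismooth equations. Novak, Ritter and Woźniakowski [13] obtained an average cost of order $\log\ell$ for random smooth scalar functions.

Our results are global and use only calls.

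- For **every convex regularizer** and almost every input, $(2+o(1))\ell/\log\ell$ expected calls suffice. For Gaussian-perturbed inputs this holds uniformly in $h$ (Theorem 4.4). The leading term does not depend on the dimension, the rank or the conditioning.
- The **constant $2$ is optimal** in the perturbed model. This remains true for algorithms that choose a new diagonal metric at each call (Theorem 5.1).
- For a semialgebraic family of regularizers, $O(\log\kappa+\log\ell)$ expected calls suffice at **every input**, with one constant for all inputs and metrics (Theorem 4.7). Proposition 5.2 gives matching lower bounds on the work.
- For SLOPE and the group lasso, the two penalties tested in [10], the count at perturbed inputs is doubly logarithmic in the accuracy and logarithmic in the dimension and the conditioning (Theorem 4.8).

Section 2 collects the tools, and Section 3 describes the search. Sections 4 and 5 prove the upper and lower bounds. Section 6 discusses their scope.

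## 2. Notation and Preliminaries

Logarithms are to base $2$. We write $Q=[-1,1]^r$, and $\operatorname{avg}$ for a Lebesgue average. The constants in $C_r$ and $O_r(\cdot)$ depend only on $r$. Arithmetic is exact, and a call costs $T_p$ operations.

The metric is given as
$$
DBD=I+U(S-I)U^\top,\qquad U\in\mathbb R^{d\times r},\quad U^\top U=I,\quad \kappa^{-1}I\preceq S\preceq\kappa I.\tag{2}
$$
Every $B\succ0$ has this form with $1\le r\le d$. For a DBS metric, $DBD$ is the identity on $\{D^{-1}u,v\}^\perp$. Thus $r\le2$, and $U,S$ are found in $O(d)$ operations.

The substitution $z\mapsto D^{-1}z$ replaces $\eta h$ by $\eta h(D\,\cdot)$ and $B$ by $DBD$. It preserves errors and call counts. **We assume from now on that $D=I$ and $\eta=1$**, and put $p=\operatorname{prox}_h$. The search receives a starting point $z^0$, whose error $R=\|z^0-z^*\|_B$ need not be known.

The following input model is taken from smoothed analysis [17].

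**Definition 2.1 (Perturbed input).** Fix $h$, $B$ and $\bar x$. A *$\sigma$-perturbed input* is $x=\bar x+\sigma\zeta$ with $\sigma>0$ and $\zeta\sim N(0,I)$. The point $z^0$ may depend on $x$, subject to $\mathbb ER\le\bar R<\infty$. The algorithm must solve (1) at $x$ and is not told $\sigma$.

We use standard facts from convex analysis [1] and real algebraic geometry [4, 18].

**Proposition 2.2 (Proximal maps).** We have $z=p(y)$ if and only if $y-z\in\partial h(z)$, and $2p-I$ is nonexpansive. A map $\mathbb R\to\mathbb R$ is the proximal map of a function in $\Gamma_0(\mathbb R)$ if and only if it is nondecreasing and $1$-Lipschitz.

**Proposition 2.3 (Semialgebraic facts).**

(a) A set defined from semialgebraic sets by a first-order formula is semialgebraic.

(b) A semialgebraic set-valued map has a semialgebraic selection on its domain.

(c) Let $(\pi,t)\mapsto\phi_\pi(t)$ be a semialgebraic map with $t\in\mathbb R$. There is $k$ such that the domain of each $\phi_\pi$ splits into at most $k$ points and open intervals, with every coordinate of $\phi_\pi$ monotone and $C^1$ on each interval.

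(d) A semialgebraic function on $(0,\frac12]$ is $O(\delta^{-K})$ as $\delta\to0$, for some $K$.

A family $\mathcal H=\{h_\pi\}\subset\Gamma_0(\mathbb R^d)$ is *semialgebraic* if the set $\{(\pi,z,s):h_\pi(z)\le s\}$ is. Examples are the SLOPE, group, total-variation and nuclear-norm penalties with arbitrary admissible weights. Adding $D$ and $\eta$ to the parameters shows that our normalization preserves this property.

Let $V$ be the supremum, over $y$ and unit vectors $e$, of the essential total variation of $s\mapsto\frac{d}{ds}p(y+se)$.

**Lemma 2.4 (Variation along lines).** The quantity $V$ is bounded on every semialgebraic family. It is $O(d)$ for the nonoverlapping group lasso and $O(d^6)$ for SLOPE.

*Proof.* Each coordinate of the derivative lies in $[-1,1]$, so Proposition 2.3(c) gives the first claim.

For the group lasso, each block of $y+se$ stays in a plane through the origin. On that plane $p$ acts as two-dimensional block soft-thresholding. By the first claim, each block contributes at most an absolute constant.

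For SLOPE, the line splits into at most $d^2+1$ intervals on which the signs and the order of the absolute values are fixed. By the isotonic regression formula [5], each $|p_i|$ is zero or an average of consecutive terms of the sorted absolute values minus the weights. On each interval these are at most $d^2+1$ affine functions, and $p$ can bend only where two of them cross. The derivative therefore has $O(d^6)$ jumps, each of norm at most $2$. ∎

## 3. Reduction and Randomized Search

### 3.1. A contractive residual system

We combine the low-rank reduction of [3] with the reflections of Peaceman–Rachford splitting [11]. Put
$$
G=(S+I)^{-1}(S-I),\qquad \nu=\frac{2}{\kappa+1},\qquad \theta=\frac{\nu}{10r^2},\qquad g_0=\log\frac1\theta,
$$
so that $\|G\|\le1-\nu$. For $w\in\mathbb R^r$, one call gives
$$
z(w)=p(x+Uw),\qquad T(w)=w+G\bigl(2U^\top(z(w)-x)-w\bigr).\tag{3}
$$

**Lemma 3.1 (Residual properties).** The map $T$ is a $2$-Lipschitz, $\nu$-strongly monotone bijection. Its zero $w^*$ satisfies
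$$
2\langle T(w),w-w^*\rangle\ge\|T(w)\|^2.\tag{4}
$$
Moreover,
$$
\|z(w)-z^*\|_B\le\sqrt\kappa\,\|T(w)\|,\qquad \Psi(z(w))-\Psi(z^*)\le\tfrac\kappa2\|T(w)\|^2.\tag{5}
$$
The point $w^0=(S-I)U^\top(x-z^0)$ satisfies $\|T(w^0)\|\le2\sqrt\kappa R$.

*Proof.* The map $w-T(w)=-GU^\top\bigl((2p-I)(x+Uw)-x\bigr)$ is a $(1-\nu)$-contraction. This proves the first claim. Squaring $\|w-w^*-T(w)\|\le\|w-w^*\|$ gives (4).

With $z=z(w)$, the vector
$$
x+Uw-z+B(z-x)=U\bigl(w+(S-I)U^\top(z-x)\bigr)=\tfrac12U(S+I)T(w)
$$
belongs to $\partial\Psi(z)$. Its $B^{-1}$-norm is $\frac12\|(S^{1/2}+S^{-1/2})T(w)\|\le\sqrt\kappa\|T(w)\|$. Since $\Psi$ is $1$-strongly convex in $\|\cdot\|_B$, (5) follows.

The same identity gives $w^*=(S-I)U^\top(x-z^*)$. Hence $\|w^0-w^*\|\le\|S^{1/2}-S^{-1/2}\|R\le\sqrt\kappa R$. ∎

The next lemma is the ellipsoid argument of [9].

**Lemma 3.2 (Localization).** Given $w$ with $\rho=\|T(w)\|>0$, a point with residual norm at most $\theta\rho$ can be found with $O(r^2g_0)$ calls.

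*Proof.* Run the central-cut ellipsoid method, or bisection if $r=1$, from the ball of radius $2\rho/\nu$ about $w$. At a center $c$, keep the halfspace $\langle T(c),\cdot-c\rangle\le0$.

The ball of radius $\theta\rho/2$ about $w^*$ lies in the initial ball. By (4), it survives every cut with $\|T(c)\|>\theta\rho$. Each cut multiplies the volume by at most $\exp(-1/(2r+2))$ [8], so there are $O(r^2g_0)$ such cuts. ∎

### 3.2. Safeguarded search and its two variants

Let $J(a,s)$ be the matrix with columns $(T(a+se_j)-T(a))/s$, where $e_1,\dots,e_r$ are the coordinate vectors.

**Algorithm 1 (Safeguarded search).**

1. Set $w=w^0$ and $\rho_0=\|T(w^0)\|$. Let $n\ge4$ be the least integer with $2^{-n}\rho_0\le\theta\epsilon$.
2. While $\rho:=\|T(w)\|>\theta\epsilon$, perform a *round*:
   - Put $b=\rho/\nu$, so that $\|w-w^*\|\le b$, and run the chosen trial below.
   - Let $w^+$ be the evaluated point of smallest residual norm.
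   - If $\|T(w^+)\|>\theta\rho$, replace $w^+$ by the point from Lemma 3.2.
   - Set $w=w^+$.
3. Return $z(w)$.

A trial stops at once if its difference matrix is singular.

**Chord trial.** The parameters are
$$
q=\lceil\log n\rceil,\qquad m=\max\{1,\lfloor q/2-5\log q\rfloor\},\qquad\lambda=2^{-m}.
$$
Set $c_0=w$. For $i=0,\dots,q-1$, do the following.

1. Draw $a_i$ uniformly from $c_i+\lambda^ibQ$. Stop if $\|T(a_i)\|>\lambda^i\rho/\theta$.
2. If $i=0$, form $J=J(a_0,b)$.
3. Set $c_{i+1}=a_i-J^{-1}T(a_i)$.

Finally, evaluate $T(c_q)$. The trial uses at most $q+r+1$ calls. Reusing one matrix is the classical chord idea. The random displacements allow an analysis through mean-square errors.

**Newton trial.** Put $\delta_0=\theta^32^{-2n}$ and $\tau=2^{-n}\delta_0$. Draw $a$ uniformly from $w+b[2,3]^r$, form $J=J(a,\tau b)$, and evaluate $T$ at $a-J^{-1}T(a)$. This uses at most $r+2$ calls.

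Let $N$ be the total number of calls. The *gain* of a round is $g=\log(\rho/\rho^+)\ge g_0$, where $\rho^+=\|T(w^+)\|$. The gains of all rounds except the last sum to less than $n$. In particular, there are at most $n$ rounds.

**Proposition 3.3 (Certificate and worst-case cost).** For all data and all random draws, both variants return $z$ with $\|z-z^*\|_B\le\epsilon$ and $\Psi(z)-\Psi(z^*)\le\epsilon^2/2$. They use
$$
N=O_r(n+g_0)=O_r\bigl(\log(2\kappa)+\log(2+R/\epsilon)\bigr)
$$
calls.

*Proof.* The accuracy follows from (5) and $\theta\sqrt\kappa\le1$. A chord trial that evaluates $a_i$ with $i\ge1$ has passed the test at $a_{i-1}$, so $i\le1+g+g_0$. Thus, in either variant, a round of gain $g$ uses $O_r(g)$ calls. The last round uses $O_r(q+g_0)$ calls. Sum these bounds, and estimate $n$ by Lemma 3.1. ∎

For fixed $r$, the work is $O((d+T_p)N)$, plus $O(\log n)$ operations to find the parameters by repeated squaring. The bound on $\Psi$ is the model-accuracy condition required by the outer convergence result [10, Corollary 4.7].

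## 4. Complexity Analysis

### 4.1. Arbitrary convex regularizers

At a typical point, the squared deviations of a Lipschitz map from affine maps have a finite sum over all dyadic scales. Among $n$ scales, most deviations are therefore at most about $n^{-1/2}$, and a chord step gains about $\frac12\log n$ bits. We first show that a perturbed input makes $w^*$ a typical point.

**Lemma 4.1 (Distribution of the zero).** Let the input be $\sigma$-perturbed, and condition on $(I-UU^\top)\zeta$. There are a fixed map $\bar T$ of the form (3) and a random point $v^*$ such that
$$
T(w^*+u)=\bar T(v^*+u)-\bar T(v^*)\qquad\text{for all }u.
$$
For every measurable $\Gamma\ge0$,
$$
\mathbb E\,\Gamma(v^*)\le C_r\kappa^{2r}\sup_Z\operatorname*{avg}_Z\Gamma,
$$
where $Z$ ranges over the axis-parallel cubes of side $\sigma$.

*Proof.* Write $x=x'+Uy$ with $x'$ fixed and $y\sim N(0,\sigma^2I_r)$. Let $\bar T$ be the residual map of $x'$, with zero $\bar w$. By (3),
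$$
T(w)=\bar T(w+y)-(I+G)y.
$$
Hence $v^*=w^*+y$ satisfies the stated identity, and $\Phi(v^*)=y$ for $\Phi=(I+G)^{-1}\bar T$.

The bijection $\Phi$ and its inverse are $(2/\nu)$-Lipschitz. By change of variables, $v^*$ has density at most
$$
\Bigl(\frac{2}{\nu\sigma}\Bigr)^r\exp\Bigl(-\frac{\nu^2\|v-\bar w\|^2}{8\sigma^2}\Bigr).
$$
Tile $\mathbb R^r$ by cubes of side $\sigma$. The suprema of the exponential over the tiles sum to at most $C_r\nu^{-r}$, which proves the estimate. ∎

For a Lipschitz map $\phi:\mathbb R^r\to\mathbb R^r$ and $0<s\le t$, define
$$
M_\phi(v,t)=\operatorname*{avg}_{u\in Q}\phi'(v+tu),\qquad
\beta_\phi(v;t,s)^2=\operatorname*{avg}_{u\in Q}\Bigl\|\frac{\phi(v+su)-\phi(v)}{s}-M_\phi(v,t)u\Bigr\|^2.
$$
Thus $\beta_\phi$ measures how well the mean Jacobian at scale $t$ describes $\phi$ at scale $s$. Set
$$
W_\phi(v)=\sum_{j\ge0}\frac1{(1+j)^3}\sum_{t\in2^{\mathbb Z},\,t\le\sigma}\beta_\phi(v;t,2^{-j}t)^2.
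$$
The next lemma is a two-scale form of Dorronsoro's estimate [7], with the usual Fourier proof.

**Lemma 4.2 (Square summability).** If $\phi$ is $2$-Lipschitz and $Z$ is an axis-parallel cube of side $\sigma$, then $\operatorname{avg}_ZW_\phi\le C_r$.

*Proof.* Only the values of $\phi$ on the concentric cube of side $3\sigma$ matter. Subtract a constant and multiply by a Lipschitz cutoff. We may then assume that $\phi$ has compact support and $\int\|\phi'\|_F^2\le C_r\sigma^r$.

For fixed $u\in Q$, the expression inside the norm defining $\beta_\phi$ is obtained from $\phi$ by the Fourier multiplier
$$
\mu(\xi)=\frac{e^{\mathrm is\langle\xi,u\rangle}-1}{s}-\mathrm i\langle\xi,u\rangle P(t\xi),\qquad P(\xi)=\prod_{k=1}^r\frac{\sin\xi_k}{\xi_k}.
$$
We have $|1-P(\xi)|\le\sqrt r\|\xi\|$ and $|P(\xi)|\le\min\{1,\sqrt r/\|\xi\|\}$. Since $s\le t$, it follows that
$$
|\mu(\xi)|\le C_r\|\xi\|\min\Bigl\{t\|\xi\|,\ 1,\ \frac1{s\|\xi\|}\Bigr\}.
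$$
For $s=2^{-j}t$, the squares of this minimum sum over $t\in2^{\mathbb Z}$ to at most $j+4$. Plancherel's theorem gives
$$
\sum_t\int\beta_\phi(v;t,2^{-j}t)^2\,dv\le C_r(j+4)\sigma^r.
$$
Divide by $(1+j)^3$ and sum over $j$. ∎

A chord trial *succeeds* if it reaches $c_q$ and $\|T(c_q)\|\le\lambda^q\rho/\theta$.

**Lemma 4.3 (Failure of a chord trial).** Let $t$ be the power of two in $[3b,6b)$. Given $x$ and the earlier rounds, the trial fails with probability at most
$$
C_r(\theta\lambda)^{-2}\sum_{i=0}^{q-1}\beta_T(w^*;t,\lambda^it)^2.
$$

*Proof.* Put $M=M_T(w^*,t)$ and $\mathcal R(a)=T(a)-M(a-w^*)$. As an average of Jacobians of $T$, the matrix $M$ satisfies $\langle Mu,u\rangle\ge\nu\|u\|^2$.

Call step $i$ *bad* if it is reached with $\|c_i-w^*\|\le\lambda^ib$ and $\|\mathcal R(a_i)\|>\theta\lambda^{i+1}b$. Step $0$ is also bad if $\|\mathcal R(a_0+be_j)\|>\theta\lambda b$ for some $j$.

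Given such a center $c_i$, each of these points is uniform on a subcube of $w^*+\lambda^itQ$ of relative volume at least $6^{-r}$. The conditional mean of $\|\mathcal R\|^2$ at that point is therefore at most $6^r(\lambda^it)^2\beta_T(w^*;t,\lambda^it)^2$. By Markov's inequality, the stated expression bounds the probability that some step is bad.

Suppose no step is bad. Then $\|J-M\|\le2r\theta\lambda\le\nu/2$, so $\|J^{-1}\|\le2/\nu$. We prove by induction that $\|c_i-w^*\|\le\lambda^ib$, which holds for $i=0$. The hypothesis gives $\|a_i-w^*\|\le2r\lambda^ib$, so the residual test is passed. Furthermore,
$$
\|c_{i+1}-w^*\|=\bigl\|J^{-1}\bigl((J-M)(a_i-w^*)-\mathcal R(a_i)\bigr)\bigr\|
\le\frac2\nu(4r^2+1)\theta\lambda^{i+1}b\le\lambda^{i+1}b.
$$
Finally, $\|T(c_q)\|\le2\lambda^qb\le\lambda^q\rho/\theta$. ∎

**Theorem 4.4 (Sublogarithmic complexity).** Let $h\in\Gamma_0(\mathbb R^d)$ and $B\succ0$ be arbitrary, and run the chord variant.

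(a) For Lebesgue-almost every $x$ and every $z^0$,
$$
\mathbb EN\le(2+o(1))\frac{\ell}{\log\ell}\qquad\text{as }\epsilon\to0.
$$

(b) For a $\sigma$-perturbed input and $\ell\ge4$,
$$
\mathbb EN\le\frac{2\ell}{\log\ell}\Bigl(1+C\,\frac{\log\log\ell}{\log\ell}\Bigr),
$$
where $C$ depends only on $r,\kappa,\sigma$ and $\bar R$.

*Proof.* Put $W(x)=W_T(w^*)$. For a perturbed input, Lemmas 4.1 and 4.2 give
$$
\mathbb EW(x)\le C_r\kappa^{2r}.\tag{6}
$$
The Gaussian density is positive, so $W(x)<\infty$ for almost every $x$.

Fix $x$, and let constants depend on $r$ and $\kappa$. Bounded values of $n$ are covered by Proposition 3.3. We may therefore assume $qm\ge2g_0$ and $m=\lfloor q/2-5\log q\rfloor$. Then $\lambda^{-2}\le2nq^{-10}$.

A successful round gains at least $qm-g_0\ge g_0$ and needs no localization. Together, the successful rounds use at most
$$
(q+r+1)\Bigl(1+\frac n{qm-g_0}\Bigr)\le\frac{2n}{\log n}+O\Bigl(\frac{n\log\log n}{\log^2n}\Bigr)
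$$
calls.

A failed round uses $O(q)$ calls. Since $\rho$ drops by a factor of at least $10$ in each round, no scale $t$ in Lemma 4.3 occurs twice. Only $O(\log(2+R/\sigma))$ rounds have $t>\sigma$. Sum Lemma 4.3 over $t\le\sigma$, using $\lambda^i=2^{-im}$ and $1+im\le q^2$. The expected number of failures at these scales is
$$
O\bigl(\lambda^{-2}q^6W(x)\bigr)=O\bigl(nq^{-4}W(x)\bigr).
$$
Consequently,
$$
\mathbb E[N\mid x]\le\frac{2n}{\log n}+O\Bigl(\frac{n\log\log n}{\log^2n}+\frac{nW(x)}{\log^3n}+\log n\,\log(2+R/\sigma)\Bigr).\tag{7}
$$

Since $n\le\ell+\log(2+R)+O(1)$, part (a) follows wherever $W(x)<\infty$. For (b), use (6) and (7) on the event $R\le\ell$, where $n\le\ell+O(\log\ell)$. On the event $R>\ell$, Proposition 3.3 gives $N=O(R)$, which contributes $O(\bar R)$. ∎

### 4.2. Semialgebraic regularizers

We turn to the Newton variant. Let $\varphi$ be the restriction of $T$ to a line traversed at unit speed. By (3), $\varphi'$ has variation at most $2V$, so $\int\|\varphi'(s+u)-\varphi'(s)\|\,ds\le2V|u|$. Integrating in $u$ gives
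$$
\int_{\mathbb R}\|\varphi(s+u)-\varphi(s)-u\varphi'(s)\|\,ds\le Vu^2\qquad(u\in\mathbb R).\tag{8}
$$

At a differentiability point $a\ne w^*$, define the Newton defect
$$
\omega(a)=\frac{\|T(a)-T'(a)(a-w^*)\|}{\|a-w^*\|}.
$$
Call a round *accurate* if $T$ is differentiable at its random point $a$ and $\|J-T'(a)\|\le\delta_0$.

**Lemma 4.5 (Newton trial).** In every round, $\rho\le\|a-w^*\|\le\rho/\theta$. Given $x$ and the past, a round is inaccurate with probability at most $rV2^{-n}$. If it is accurate and $\omega(a)\le\delta$ with $\delta\ge\delta_0$, then the trial finds a residual of norm at most $\delta\rho/\theta^2$.

*Proof.* The first claim follows from $a-w^*\in b[1,4]^r$.

Apply (8) along each coordinate direction of the sampling cube. This gives $\mathbb E\|J-T'(a)\|\le rV\tau$, and Markov's inequality proves the second claim.

In an accurate round, $\|J^{-1}\|\le2/\nu$. Hence
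$$
\|T(a-J^{-1}T(a))\|\le\frac4\nu\|J(a-w^*)-T(a)\|\le\frac{8\delta\rho}{\nu\theta}\le\frac{\delta\rho}{\theta^2}.\qquad∎
$$

Semismoothness controls $\omega$ only in a neighborhood of $w^*$, which can be arbitrarily small as the data vary. We extend the curve argument of [6] to all scales and all data. Define
$$
E(\delta)=\{\|a-w^*\|:\ \omega(a)\text{ is defined and exceeds }\delta\}.
$$

**Lemma 4.6 (Few exceptional scales).** For every semialgebraic family $\mathcal H$ there is $K$ with the following property. For all $h\in\mathcal H$, all $x$ and $B$, and all $\delta\in(0,\frac12]$, the set $\log E(\delta)$ is covered by $K$ intervals of length $K\log(1/\delta)$.

*Proof.* It suffices to treat each $r\le d$ separately. Let $\pi$ collect $x,U,S$ and the parameters of $h$. Then $T$, $w^*$ and $E(\delta)$ depend semialgebraically on $(\pi,\delta)$.

For $t\in E(\delta)$, select a unit vector $e(t)$ with $\omega(w^*+te(t))>\delta$, semialgebraically in $(\pi,\delta,t)$. Put $\psi(t)=T(w^*+te(t))/t$, so that $\|\psi\|\le2$. By Proposition 2.3(c), $E(\delta)$ consists of at most $k$ points and intervals on which all coordinates of $e$ and $\psi$ are monotone and $C^1$. Here $k$ is independent of $(\pi,\delta)$.

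On such an interval, the chain rule gives $\psi+t\psi'=T'(w^*+te)(e+te')$. Therefore
$$
\delta<\|\psi-T'(w^*+te)e\|\le t\bigl(\|\psi'\|+2\|e'\|\bigr).
$$
Divide by $t$ and integrate over a subinterval $[t_1,t_2]$. Monotonicity of the coordinates yields $\delta\ln(t_2/t_1)\le8r$.

Let $\Lambda(\delta)$ be the supremum of $t_2/t_1$ over all $\pi$ and all $[t_1,t_2]\subset E(\delta)$, or $1$ if there is no such interval. We have shown that $\Lambda(\delta)\le\exp(8rk/\delta)$. Thus $\Lambda$ is a finite, nonincreasing semialgebraic function. By Proposition 2.3(d), $\Lambda(\delta)\le\delta^{-K}$ on $(0,\frac12]$ for some $K\ge k$. Apply this bound to each component of $E(\delta)$. ∎

**Theorem 4.7 (Uniform doubly logarithmic complexity).** For every semialgebraic family $\mathcal H$ there is $C_{\mathcal H}$ such that, for all $h\in\mathcal H$ and all $x,B,z^0,\epsilon$, the Newton variant satisfies
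$$
\mathbb EN\le C_{\mathcal H}\bigl(\log(2\kappa)+\log\log(4+R/\epsilon)\bigr).
$$

*Proof.* By Lemmas 2.4 and 4.5, the expected number of inaccurate rounds is at most $rVn2^{-n}=O_{\mathcal H}(1)$.

Let $\gamma\in\{g_0,2g_0,4g_0,\dots\}$ with $\gamma<n$. Consider the accurate rounds whose gain lies in $[\gamma,2\gamma)$. Lemma 4.5 forces
$$
\omega(a)>\theta^22^{-2\gamma}\ge2^{-4\gamma}.
$$
By Lemma 4.6, their values of $\log\rho$ lie in $K$ intervals of length $4K\gamma+g_0\le(4K+1)\gamma$. These values are at least $\gamma$ apart, so there are at most $K(4K+2)$ such rounds. Every round except the last has gain below $n$. Summing over $\gamma$ gives $O(K^2\log n)$ accurate rounds.

An accurate round that invokes localization has $\omega(a)>\theta^3\ge2^{-4g_0}$. The same count with $\gamma=g_0$ shows that there are at most $K(4K+2)$ of them.

Hence $\mathbb EN=O_{\mathcal H}(\log n+g_0)$, and Lemma 3.1 bounds $n$. ∎

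### 4.3. Explicit bounds for SLOPE and the group lasso

The constant $C_{\mathcal H}$ is not explicit and may grow with $d$. At perturbed inputs, the regularizer enters only through $\log(2+V)$.

**Theorem 4.8 (Logarithmic dependence on the dimension).** If $V<\infty$ and the input is $\sigma$-perturbed, the Newton variant satisfies
$$
\mathbb EN=O_r\Bigl(\log\bigl(\kappa(2+V)(2+\bar R/\sigma)\bigr)+\log\log(4+\sigma/\epsilon)\Bigr).
$$
For SLOPE and the nonoverlapping group lasso with scalar $D$, one may replace $V$ by $d$.

*Proof.* Fix $u\ne0$, and apply (8) to $\bar T$ along the lines parallel to $u$. For a cube $Z$ of side $\sigma$, this gives
$$
\operatorname*{avg}_{v\in Z}\|\bar T(v+u)-\bar T(v)-\bar T'(v+u)u\|\le C_rV\|u\|^2/\sigma.
$$
Lemma 4.1 then yields
$$
\mathbb E\operatorname*{avg}_{u\in tQ}\omega(w^*+u)\le C_r\kappa^{2r}Vt/\sigma.\tag{9}
$$

For $k\in\mathbb Z$, put $t_k=2^{-k}\theta^3\sigma/(\kappa^{2r}(1+V))$. A round has *level* $k$ if $4b\le t_k<8b$. Levels increase strictly and do not exceed $\log(\sigma/\epsilon)$.

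Each round gains at least $g_0$ and uses $O_r(g_0)$ calls. The rounds of level $k\le0$ therefore use $O_r(\log(\kappa(2+V)(2+R/\sigma)))$ calls. Jensen's inequality replaces $R$ by $\bar R$ in expectation.

If $2^{n/2}<1+V$, Proposition 3.3 already gives the required bound. Otherwise, given $x$, the expected number of inaccurate rounds is at most $rn2^{-n/2}=O_r(1)$.

At level $k\ge1$, the point $a$ is uniform on a subcube of $w^*+t_kQ$ of relative volume at least $16^{-r}$. By (9), the probability that this level is visited with $\omega(a)>\theta^32^{-k/2}$ is at most $C_r2^{-k/2}$. The expected number of such rounds is $O_r(1)$.

In every remaining round, Lemma 4.5 gives $\rho^+\le\theta\max\{2^{-k/2},2^{-2n}\}\rho$ without localization. Either the search ends or the next level exceeds $3k/2$. There are $O(\log\log(4+\sigma/\epsilon))$ such rounds.

The last assertion follows from Lemma 2.4. ∎

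## 5. Lower Bounds

In this section, an algorithm may be randomized, accesses $h$ only through proximal evaluations, and must return an $\epsilon$-accurate point.

### 5.1. Optimality of the leading constant

Take $d=2$ and $B=I+\mathbf 1\mathbf 1^\top$, so that $r=1$ and $\kappa=3$. This is a DBS metric because $B^{-1/2}-I$ has rank one.

**Theorem 5.1 (Matching lower bound).** Let $x\sim N(0,I_2)$ and $z^0=0$. Allow each call to use any positive diagonal metric. For every algorithm and every small $\epsilon$, there is a separable $h\in\Gamma_0(\mathbb R^2)$ such that $\mathbb ER=O(1)$ and
$$
\mathbb EN\ge(2-o(1))\frac{\ell}{\log\ell}.
$$
The terms $O(1)$ and $o(1)$ do not depend on the algorithm.

*Proof.* Put $n=\lfloor\ell\rfloor$ and $\alpha=(n\log n)^{-1/2}$. Assume that $\epsilon$ is so small that $\alpha<1/24$.

**A random regularizer.** For each half-open dyadic interval $I$ of length $2^{-k}$, $0\le k\le n$, let $H_I(y)=\operatorname{dist}(y,\mathbb R\setminus I)$. Let the coefficients $\xi_I$ be independent and uniform on $[-1,1]$. Starting from $\phi_{-1}=0$, set
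$$
\phi_k=\phi_{k-1}+\alpha\sum_{|I|=2^{-k},\ I\text{ active}}\xi_IH_I.
$$
Here $I$ is *active* if the constant slope of $\phi_{k-1}$ on $I$ has modulus at most $1/8$. Then $\phi_n$ is $\frac14$-Lipschitz and $|\phi_n|\le1$.

At a fixed nondyadic $y$, the slopes $\phi_k'(y)$ form a martingale with increments at most $\alpha$. The slope is frozen once an interval containing $y$ is inactive. By Chebyshev's inequality,
$$
\mathbb P(y\text{ lies in an inactive interval})\le64(n+1)\alpha^2=o(1).\tag{10}
$$

Take four independent copies $\phi^{i,j}$ of $\phi_n$, with $i\in\{1,2\}$ and $j\in\{0,1\}$, and define
$$
p_i(y)=y/2+\phi^{i,0}(y)+\phi^{i,1}(y+1/3).
$$
By Proposition 2.2, $p_i=\operatorname{prox}_{h_i}$ for some $h_i\in\Gamma_0(\mathbb R)$. Let $h(z)=h_1(z_1)+h_2(z_2)$.

The solution of (1) is $z_i^*=p_i(y_i^*)$ with $y_i^*=x_i+w^*$. In this proof $w^*=\mathbf 1^\top(x-z^*)$ denotes the zero of
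$$
\chi(w)=w+\sum_{i=1}^2\bigl(p_i(x_i+w)-x_i\bigr).
$$
The slopes of $\chi$ lie in $[1,3]$. It follows that $R$ and $|y_i^*|$ are $O(1+\|x\|)$.

For fixed $h$ and $x_2$, the map $x_1\mapsto y_1^*$ has slope $(2+p_2')/(1+p_1'+p_2')\ge1$. The same holds with the indices exchanged. Given $h$, each $y_i^*$ therefore has density at most $1$.

Let $\mathcal A$ be the event that, for all $i$ and $j$, every interval of $\phi^{i,j}$ containing $y_i^*+j/3$ is active. By (10), for every fixed $L$,
$$
\mathbb P(\mathcal A^c)\le\mathbb P\bigl(\max_i|y_i^*|>L\bigr)+8L\cdot o(1).
$$
Hence $\mathbb P(\mathcal A)\to1$.

**Progress in one call.** A call returns $\operatorname{prox}_{\tau_ih_i}(b_i)$ for $i=1,2$, with $b_i$ and $\tau_i>0$ chosen by the algorithm. This value is $p_i(y_i)$, where $y_i$ is the unique solution of
$$
p_i(y_i)+\tau_i\bigl(y_i-p_i(y_i)\bigr)=b_i.\tag{11}
$$
We call the numbers $y_i-x_i$ the *positions* of the call. Let $\delta_k$ be the distance from $w^*$ to the positions of the first $k$ calls, clipped to $[2^{-n},1]$, with $\delta_0=1$. We claim that
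$$
\mathbb P\bigl(\mathcal A,\ \delta_k\le\gamma\delta_{k-1}\bigr)\le144\gamma/\alpha+60\sqrt\gamma\qquad(0<\gamma\le\alpha).\tag{12}
$$

Let $w$ be the position of call $k$ in coordinate $1$. Let $\Delta$ be its distance from the positions of all earlier calls, capped at $1$. If $\Delta\ge2^{-n}$, make the following selection.

- Let $s$ be the largest power of two not exceeding $\Delta$.
- Let $j\in\{0,1\}$ be least such that $y=x_2+w+j/3$ has distance at least $s/6$ from $s\mathbb Z$. It exists because $\operatorname{dist}(1/3,s\mathbb Z)=s/3$.
- Let $I$ be the dyadic interval of length $s$ containing $y$.

Let $\mathcal E_{j,I}$ be the event that $(j,I)$ is selected and $I$ is active in $\phi^{2,j}$. These events are disjoint.

Fix $(j,I)$. Condition on $x$, on the random choices of the algorithm, and on all coefficients except the coefficient $\xi_I$ of $\phi^{2,j}$. Changing $\xi_I$ affects neither $p_1$ nor the activity of $I$, and it changes $p_2$ only on $I-j/3$.

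On $\mathcal E_{j,I}$, no earlier solution $y_2$ of (11) lies in that set. By uniqueness in (11) and induction over the calls, changing $\xi_I$ leaves the earlier calls and $w$ unchanged. Thus $\mathcal E_{j,I}$ either fails for every value of $\xi_I$, or holds for every value with the same $w$.

In the second case, let $\tilde\chi$ be the value of $\chi(w)$ computed as if all subintervals of $I$ were active in $\phi^{2,j}$. It is affine in $\xi_I$ with slope $\alpha H_I(y)\ge\alpha s/6$. Therefore
$$
\mathbb P\bigl(\mathcal E_{j,I},\ |\tilde\chi|\le cs\bigr)\le\frac{6c}\alpha\,\mathbb P(\mathcal E_{j,I})\qquad(c>0).\tag{13}
$$

Suppose now that the event in (12) occurs and $|w-w^*|\le\gamma\delta_{k-1}$. Then $\delta_{k-1}\ge2^{-n}/\gamma$ and $\Delta\ge\delta_{k-1}/2$. A pair $(j,I)$ is thus selected, and $|w-w^*|\le4\gamma s<s/6$. So $I$ contains $y_2^*+j/3$ and is active.

An inactive subinterval $I'$ of $I$ does not contain $y_2^*+j/3$, so $H_{I'}(y)\le\min\{|I'|,4\gamma s\}$. Hence
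$$
|\tilde\chi|\le3|w-w^*|+\alpha s\sum_{l\ge1}\min\{2^{-l},4\gamma\}\le(12\gamma+5\alpha\sqrt\gamma)\,s.
$$
Sum (13) over $(j,I)$, and repeat the argument with the coordinates exchanged. This proves (12).

**Counting calls.** Put $Y_k=\mathbf 1_{\mathcal A}\max\{0,\log(\alpha\delta_{k-1}/\delta_k)\}$. By (12), $\mathbb P(Y_k>u)\le204\cdot2^{-u/2}$ for $u\ge0$. Thus $\mathbb EY_k=O(1)$.

After the algorithm returns $z$, append calls with unit stepsizes at $x+w\mathbf 1$, where $w=\mathbf 1^\top(x-z)$. Since $|w-w^*|\le\|z-z^*\|_B\le2^{-n}$, we have $\delta_k=2^{-n}$ for all $k>N$. Let
$$
k_0=\Bigl\lfloor\frac n{\log(1/\alpha)+\sqrt{\log n}}\Bigr\rfloor=(2-o(1))\frac\ell{\log\ell}.
$$
On $\mathcal A\cap\{N<k_0\}$, telescoping gives
$$
\sum_{k\le k_0}Y_k\ge n-k_0\log(1/\alpha)\ge k_0\sqrt{\log n}.
$$
By Markov's inequality, this event has probability $o(1)$. Hence $\mathbb EN\ge(1-o(1))k_0$ on average over $h$, and therefore for some fixed $h$. ∎

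### 5.2. Semialgebraic regularizers

Here calls use the fixed map $p$, as in [10]. Work counts calls, comparisons and the operations $+,-,\times,/$. Real constants and random numbers are allowed. For $r=1$, the Newton variant runs in this model.

Part (b) below is in the spirit of Renegar's lower bound for polynomial zeros [15]. It uses the quotient $F(s)/F(-s)$ from Newman's work on rational approximation [12].

**Proposition 5.2 (Both terms are necessary).** There is a semialgebraic family in $\Gamma_0(\mathbb R)$ on which every algorithm started at $z^0=0$ has

(a) for each $\kappa\ge3$ and $\epsilon\le\kappa^{-1/2}$, an instance with $R\le\sqrt\kappa$ and $\mathbb EN\ge\log_3\lfloor\kappa/3\rfloor$;

(b) for each small $\epsilon$, an instance with $\kappa=2$, $R\le1$ and expected work $\Omega(\log\ell)$.

*Proof.* The family consists of the functions used in the two parts.

(a) For real $a$, let $h_a(z)=az$ on $[-1,1]$, and $+\infty$ elsewhere. Take $B=\kappa$, $x=0$ and $a$ uniform on $\{3,6,\dots,3\lfloor\kappa/3\rfloor\}$. The solutions $-a/\kappa$ are $3\kappa^{-1/2}$ apart in $\|\cdot\|_B$, so the output identifies $a$.

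A call at $y$ returns the projection of $y-a$ onto $[-1,1]$. This takes at most three values as $a$ varies. A ternary decision tree that distinguishes $\lfloor\kappa/3\rfloor$ cases has at least the stated average depth.

(b) Let $h(z)=(2z)^{3/2}/3-z^2/2$ on $[0,\frac12]$, and $+\infty$ elsewhere. Then $p(y)=\frac12(\min\{1,\max\{y,0\}\})^2$, so a call can be simulated by $O(1)$ operations. Take $B=2$ and $x=(s^2-1)/4$, with $s$ uniform on $[1,2]$. The solution is $z^*=2x+1-s$, so solving (1) approximates $s$ from $s^2$ within $\epsilon$.

Fix the random numbers, and consider the computations of this approximation that use at most $k$ operations. They follow at most $3^k$ paths. Each path outputs $P_1(s^2)/P_2(s^2)$, where $P_1$ and $P_2$ are polynomials of degree at most $2^k$.

The polynomial $F(s)=P_1(s^2)-sP_2(s^2)$ is nonconstant and has degree at most $2^{k+2}$. If the output is within $\epsilon\le1$ of $s$, then $|F(s)/F(-s)|\le\epsilon$. Some complex root $\zeta$ of $F$ therefore satisfies
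$$
|s-\zeta|\le\gamma|s+\zeta|\le\gamma(4+|s-\zeta|),\qquad\gamma=\epsilon^{2^{-k-2}}.
$$
For $\gamma\le\frac12$ this gives $|s-\zeta|\le8\gamma$. The inputs solved within $k$ operations thus have measure at most $64\cdot6^k\gamma$. For $k=\lfloor\frac12\log\ell\rfloor$, this tends to zero. Averaging over the random numbers completes the proof. ∎

## 6. Conclusions

For perturbed inputs, Theorems 4.4 and 5.1 determine the number of proximal evaluations needed for a scaled proximal step, including the leading constant. It is $(2+o(1))\ell/\log\ell$ for the worst convex regularizer, compared with the $O(\ell^2)$ guarantee of DBS and the $O(\ell)$ guarantee of cutting planes. For semialgebraic regularizers and DBS metrics, the expected work is $O((d+T_p)\log\ell)$ at every fixed input.

These results concern high-accuracy evaluation in exact arithmetic. An outer method that needs only constant relative accuracy is already served by Proposition 3.3. The chord parameters were chosen for the proof, and the lower-order terms in Theorem 4.4 can dominate at practical tolerances. The behavior of both variants under rounding, and the growth of $C_{\mathcal H}$ with the dimension, are not settled here.
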